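# Which Hamiltonian Generative Flows Are Diffusion Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian generative flow (HGF) corrupts data by giving each point a Gaussian velocity and following Newton's equation. We determine when the resulting marginals can be produced by a Markov process that does not depend on the data. For a smooth, time-independent Lipschitz force, this happens if and only if the force is affine. For reflection in a piecewise smooth convex container, it happens if and only if the container is an alcove of a reflection group. In every other case information flows back: at arbitrarily small times, the relative entropy between two noised distributions can grow by an arbitrarily large factor. We also prove a gap in convergence speed. Among planar containers, rectangles and three special triangles reach the uniform prior at a Gaussian rate, and no other shape does better than a polynomial rate.

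## 1 Introduction

The noising process of a diffusion model is Markov and is fixed before any data are seen. This has two useful consequences. The generative vector field can be read off from the score of the noised data, and two noised distributions become steadily harder to tell apart. The second fact is what relates the training loss to the likelihood [18].

Holderrieth, Xu and Jaakkola [11] replace this process by deterministic motion in a force field, with randomness only in the initial velocity. They show that the zero force gives a diffusion model, and that their Oscillation HGF is a rescaled one. They also propose Reflection HGFs, in which particles bounce inside a box, as an example of a different kind. However, unfolding the box shows that this model has the marginals of reflected Brownian motion, as in [15]. Every example in [11] with an independent Gaussian velocity is therefore a diffusion model at the level of its marginals.

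This raises the question of **which HGFs are diffusion models in disguise**. The location of a particle is not a Markov process in any of these examples, so the answer cannot be read off from trajectories. One might also expect that an HGF which is not a diffusion still destroys information monotonically, at least for a short time. We show that this is false. Our contributions are as follows.

1. **Force fields.** An HGF is a diffusion model if and only if its force is affine. Every other force causes unbounded backflow of information at every sufficiently small time (Section 3).
2. **Reflecting walls.** A Reflection HGF is a diffusion model if and only if its container is an alcove (Section 4.1).
3. **Convergence to the prior.** Alcoves converge at the rate $e^{-ct^2}$. Curved containers in any dimension, and all other convex polygons, converge at best polynomially (Section 4.2).

## 2 Background

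### 2.1 Hamiltonian Generative Flows

A *force field* is a $C^\infty$, globally Lipschitz map $F:\mathbb R^d\to\mathbb R^d$. It need not be a gradient. Given a data distribution $\mu$, the HGF is defined by
$$\dot x_t=v_t,\qquad \dot v_t=F(x_t),\qquad (x_0,v_0)\sim\mu\otimes\mathcal N(0,I_d).$$
Let $P_t(x,\cdot)$ be the law of $x_t$ given $x_0=x$, and let $\mu_t=\mu P_t$ be the location marginal. The *Hamiltonian velocity predictor* is
$$V^\mu(y,t)=\mathbb E[v_t\mid x_t=y].$$
It satisfies $\partial_t\mu_t+\nabla\cdot(\mu_tV^\mu)=0$, and samples are generated by following it backwards in time [11, Proposition 3].

We identify measures with their densities. We write $\|\cdot\|$ for the total variation norm of a measure, normalized as the $L^1$ norm, and $k_\tau$ for the density of $\mathcal N(0,\tau I_d)$.

### 2.2 Reflection HGFs

A *container* is a bounded convex open set $\Omega\subset\mathbb R^d$ whose boundary consists of finitely many compact pieces of smooth hypersurfaces. It is either a polytope or has a smooth boundary point with nonzero second fundamental form.

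The Reflection HGF starts from $\mu\otimes\mathcal N(0,I_d)$, with $\mu$ on $\Omega$, and follows the billiard flow. This flow is defined almost everywhere, is reversible, and preserves $dx\otimes\mathcal N(0,I_d)$ [6, Chapter 6]. We stop a particle if its trajectory ceases to be defined, and use the notation $P_t,\mu_t,V^\mu$ as before.

An *alcove* is a polytope all of whose dihedral angles have the form $\pi/n$ with $n\in\mathbb N$. By Coxeter's theorem [7], the reflections in its facets generate a discrete group, and the images of the alcove under this group tile $\mathbb R^d$ simply transitively. The planar alcoves are the rectangles and the triangles with angles $(\frac\pi3,\frac\pi3,\frac\pi3)$, $(\frac\pi2,\frac\pi4,\frac\pi4)$ and $(\frac\pi2,\frac\pi3,\frac\pi6)$.

### 2.3 Noising Processes

We consider three properties of an HGF. Each is required only on some interval $0<s<t<T$, which may be arbitrarily short.

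- **Diffusion model:** There is a Markov process with continuous paths, whose transition kernels do not depend on $\mu$, that has marginals $\mu_t$ when started from $\mu$.
- **Markov marginals:** There are Markov kernels $Q_{s,t}$ with $P_t=P_sQ_{s,t}$. Jumps are allowed.
- **Bounded backflow:** There is $M<\infty$ such that, for all finitely supported $\mu,\nu$,
$$\mathrm{KL}(\mu_t\|\nu_t)\le M\,\mathrm{KL}(\mu_s\|\nu_s).\tag{1}$$

The first property implies the second. By the data processing inequality, the second implies the third with $M=1$.

## 3 Force Fields

For the zero force, Tweedie's formula [9] gives $V^\mu=-t\nabla\log\mu_t$, so predicting velocities amounts to score matching. This property belongs to the same classification.

**Theorem 1.** *For a force field $F$, the following are equivalent.*

1. ***Affine force:*** *$F(x)=Kx+f$ for some matrix $K$ and vector $f$.*
2. ***Tweedie formula:*** *There are $T>0$, a smooth matrix field $a$ and a smooth vector field $b$ such that, for all $\mu$ and $0<t<T$,*
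$$V^\mu(y,t)=b(y,t)-a(y,t)\nabla\log\mu_t(y).$$
3. ***Diffusion:*** *The HGF is a diffusion model.*
4. ***Markov:*** *The HGF has Markov marginals.*
5. ***Information:*** *The HGF has bounded backflow.*

The main step is the following stronger form of (5)⇒(1).

**Proposition 1 (Immediate backflow).** *Suppose $F$ is not affine. There is $s_0>0$ with the following property. For every $s\in(0,s_0)$ and every $M$, there are $t>s$, as close to $s$ as desired, and distributions $\mu,\nu$ on a common set of at most $(d+2)^2$ points, such that*
$$\mathrm{KL}(\mu_t\|\nu_t)>M\,\mathrm{KL}(\mu_s\|\nu_s).$$

Both results are proved in Appendix A. A short-time expansion produces a signed combination of data points whose noised density vanishes to third order at a point $y$, while its time derivative there does not vanish. We then surround $y$ with distant data points. Their noised density has a sharp minimum near $y$, so relative entropy only sees the perturbation near that point.

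For the zero force, the likelihood interpretation of the training loss rests on the identity
$$\mathrm{KL}(\mu_s\|\nu_s)-\mathrm{KL}(\mu_t\|\nu_t)=\int_s^t\mathbb E_{\mu_r}|V^\mu-V^\nu|^2\,\frac{dr}r .$$
By Proposition 1, **no identity of this form holds for a non-affine force**, whatever nonnegative loss is placed on the right-hand side.

## 4 Reflecting Walls

### 4.1 Characterizing Alcoves

Distant data points are not available in a container. A different mechanism applies there, and it is visible even in total variation.

**Theorem 2.** *For a container $\Omega$, the following are equivalent.*

1. ***Alcove:*** *$\Omega$ is an alcove.*
2. ***Diffusion:*** *The Reflection HGF is a diffusion model.*
3. ***Markov:*** *It has Markov marginals.*
4. ***Information:*** *It has bounded backflow.*
5. ***Hölder backflow:*** *There are $T,C>0$ and $\theta\in(0,1]$ such that, for all finitely supported $\mu,\nu$ and $0<s<t<T$,*
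$$\|\mu_t-\nu_t\|\le C\|\mu_s-\nu_s\|^\theta.\tag{2}$$

*In an alcove, $\mu_t$ is the law of reflected Brownian motion at time $t^2$, and $V^\mu=-t\nabla\log\mu_t$.*

The proof is in Appendix B. Before the particles reach a wall, the transition density is essentially Gaussian. Inequality (2) carries this smoothness to later times. This is impossible if a curved wall focuses trajectories, or if a corner splits them.

For example, the regular simplex has dihedral angle $\arccos(1/d)$, so it fails all five conditions for $d\ge3$. The simplex $\{0<x_1<\dots<x_d<1\}$, which describes probability vectors by their cumulative sums, is an alcove.

### 4.2 Convergence to the Prior

Sampling requires $\mu_t$ to be close to a known prior. Let $\lambda$ be the uniform distribution on $\Omega$, and set
$$\delta(t)=\sup_\mu\|\mu_t-\lambda\|.$$
Since $\lambda$ is invariant, choosing another prior cannot reduce this error below $\delta(t)/2$.

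**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be a container. There are $c,C>0$ such that the following hold for all large $t$.*

1. ***Alcoves:*** *If $\Omega$ is an alcove, then $\delta(t)\le Ce^{-\lambda_1t^2/2}$, where $\lambda_1$ is the first nonzero Neumann eigenvalue of $-\Delta$.*
2. ***Curved walls:*** *If $\Omega$ is not a polytope, then $\delta(t)\ge c\,t^{-d(d+1)}$.*
3. ***Other polygons:*** *If $d=2$ and $\Omega$ is a polygon that is not an alcove, then $\delta(t)\ge c\,t^{-4}/\log t$.*

In the plane, **any rate faster than $t^{-6}$ therefore forces a Gaussian rate**.

The proof is in Appendix C. Part 3 requires no arithmetic assumption on the angles. A corner creates a discontinuity in the transition density, and the difficulty is that long trajectories might nearly cancel it. We use $\delta(t)$ itself to bound how often they return close to the corner.

## 5 Related Work

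**Hamiltonian and diffusion models.** The implications from zero and harmonic forces to diffusion models are in [11]. Wu and Zhang [20] characterize the Gaussian interpolant schedules that come from affine SDEs. Souveton [19] describes the memory that one pass of a Hamiltonian flow keeps of its starting point. Gyöngy's theorem [10] reproduces the marginals of an Itô process by a diffusion, but its coefficients depend on the initial law. We are not aware of an earlier classification of the forces or containers that admit a data-independent Markov process.

**Information backflow.** This notion comes from the theory of open systems [4]. Buscemi and Datta [5] relate Markov divisibility to monotone loss of information. Abiuso et al. [1] characterize it on finite state spaces by contraction of the Fisher metric, and show that its failure need not be detectable from any pair of initial states. We borrow their idea of probing the Fisher metric where the reference distribution is small. Here that reference has to be produced by the flow, which is the purpose of the distant atoms. The special role of second order echoes Pawula's theorem [16].

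**Billiards and reflection groups.** The method of images in alcoves is classical, as is the description of the domains to which it applies [12, 3]. Theorem 2 excludes every Markov representation outside alcoves, whether or not it comes from images. Its proof obtains regularity from finite differences and a short-time Gaussian approximation, an idea used by Debussche and Romito [8]. Equidistribution of a collisionless gas in a box goes back to Poincaré [17, 13]. Aoki and Golse [2] study polynomial rates for randomly reflecting walls. For smooth, positively curved planar tables, Lazutkin's caustics [14] give a stronger obstruction than Theorem 3(2), which needs only one curved point.

## 6 Conclusion

The HGFs with affine forces or alcove walls are exactly the diffusion models in the two families considered here. The others do not even lose information monotonically.

Some limitations remain. Theorem 1 concerns time-independent forces, and its backflow occurs in the far tails and is small in absolute terms. We do not treat forces and walls together. We do not claim that the exponents in Theorem 3 are sharp. We have also not proved a polynomial lower bound for general non-alcove polytopes in dimension $d\ge3$, where trajectories running along a face may cancel the discontinuity used in Appendix C.

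## A Proof of Theorem 1 and Proposition 1

We prove (1)⇒(2),(3) in A.1, (2)⇒(1) in A.3, and Proposition 1 in A.4. Together with Section 2.3, this gives Theorem 1.

### A.1 (1)⇒(2),(3): Affine forces give diffusions

For an affine force,
$$x_t=A_tx_0+B_tv_0+c_t,\qquad A_t=I+O(t^2),\qquad B_t=tI+O(t^3),$$
with smooth coefficients. For small $t$, set
$$G=\dot AA^{-1},\qquad b(y,t)=G(y-c)+\dot c,\qquad a=(\dot B-GB)B^\top=tI+O(t^3).$$
Then $v_t=b(x_t,t)+(\dot B-GB)v_0$. Differentiating the Gaussian mixture $\mu_t$ gives
$$\mathbb E[v_0\mid x_t=y]=-B^\top\nabla\log\mu_t(y),$$
which proves (2).

For small $t>0$, the matrix $a+a^\top$ is positive definite. Consider the linear SDE
$$dY_t=b(Y_t,t)\,dt+(a+a^\top)^{1/2}dW_t,\qquad Y_0=x.$$
Its solution is Gaussian with mean $A_tx+c_t$. Its covariance solves $\dot\Sigma=G\Sigma+\Sigma G^\top+a+a^\top$ with $\Sigma_0=0$, and so does $BB^\top$. Hence $Y_t\sim P_t(x,\cdot)$, which proves (3).

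### A.2 The transition density

Let $L$ be a Lipschitz constant of $F$. Put $\tau=t^2$ and $\eta=1/(20\sqrt d)$, and assume $|\tau|L\le\eta$. A trajectory from $x$ to $y$, reparametrized by $r\in[0,1]$, solves $q''=\tau F(q)$. Equivalently,
$$q(r)=x+r(y-x)-\tau\int_0^1\big(\min(r,r')-rr'\big)F(q(r'))\,dr'.$$
The integral kernel has norm $1/8$ on $C([0,1])$, so the right-hand side is a contraction. There is a unique solution, and it is smooth in $(x,y,\tau)$, including at $\tau=0$. Differentiating the equation gives
$$\|D_xq\|_\infty,\ \|D_yq\|_\infty\le2,\qquad \|q\|_\infty+\|\partial_\tau q\|_\infty\le C(1+|x|+|y|).$$

The trajectory has $tv_0=w$, where
$$w(x,y,\tau)=q'(0)=y-x-\tau\int_0^1(1-r)F(q(r))\,dr.\tag{3}$$
Consequently, in operator norm,
$$\|D_yw-I\|\le\eta,\qquad \|D_xw+I\|\le\eta,\qquad |\partial_\tau w|\le C(1+|x|+|y|).\tag{4}$$
Thus $w$ is a bi-Lipschitz diffeomorphism in each of $x$ and $y$, and $P_t(x,\cdot)$ has density
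$$p(x,y,\tau)=k_\tau\big(w(x,y,\tau)\big)\det D_yw.\tag{5}$$
The determinant lies between $(1-\eta)^d$ and $(1+\eta)^d$.

### A.3 (2)⇒(1): Non-affine forces admit no Fokker–Planck equation

**Lemma 1.** *If $\xi\cdot D^2F(y)[\xi,\xi]=0$ for all $y,\xi$, then $F$ is affine.*

*Proof.* Let $S$ be the symmetric part of $DF$, which is bounded. By assumption, $\xi^\top S\xi$ is constant along every line with direction $\xi$. Given $y,y'$, put $\xi_r=\xi+(y-y')/r$ and $z=y+r\xi=y'+r\xi_r$. Then
$$\xi^\top S(y)\xi=\xi^\top S(z)\xi=\xi_r^\top S(z)\xi_r+O(1/r)=\xi_r^\top S(y')\xi_r+O(1/r).$$
Letting $r\to\infty$ shows that $S$ is constant. Finally,
$$\partial_i\partial_jF_l=\partial_iS_{jl}+\partial_jS_{il}-\partial_lS_{ij}=0.\qquad\square$$

**Lemma 2.** *Suppose $F$ is not affine, and let $n=\binom{d+2}2+1$. There are points $y,x_1,\dots,x_n$ and $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0)$, some linear combination $g=\sum_ic_i\,p(x_i,\cdot,\cdot)$ satisfies*
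$$\partial_y^\alpha g(y,\tau)=0\quad\text{for }|\alpha|\le2,\qquad \partial_\tau g(y,\tau)=1.\tag{6}$$

*Proof.* Write $\xi=y-x$. By (3) and (5), $p=k_\tau(\xi)e^{E(x,y,\tau)}$, where $E$ is smooth up to $\tau=0$ and
$$E(x,y,0)=\int_0^1(1-r)\,\xi\cdot F(x+r\xi)\,dr.$$
Since $k_\tau$ solves the heat equation,
$$\frac{(\partial_\tau-\frac12\Delta_y)p}{p}=\frac{\xi\cdot\nabla_yE}{\tau}+\partial_\tau E-\frac12\Delta_yE-\frac12|\nabla_yE|^2.$$
For $\rho>0$ we have $E(x,x+\rho\xi,0)=\int_0^\rho(1-r/\rho)\,\xi\cdot F(x+r\xi)\,dr$. Differentiating at $\rho=1$ and replacing $r$ by $1-r$ gives
$$\xi\cdot\nabla_yE(x,y,0)=\Gamma_y(\xi):=\int_0^1(1-r)\,\xi\cdot F(y-r\xi)\,dr.$$
Hence, for fixed $x,y$ and $\tau\to0$,
$$\tau^{|\alpha|}\frac{\partial_y^\alpha p}{p}\to(-\xi)^\alpha,\qquad \tau\,\frac{(\partial_\tau-\frac12\Delta_y)p}{p}\to\Gamma_y(\xi).\tag{7}$$

The cubic Taylor term of $\Gamma_y$ at $0$ is $\frac1{24}\xi\cdot D^2F(y)[\xi,\xi]$. By Lemma 1, we can choose $y$ for which it is not identically zero. The $n$ functions $\Gamma_y(\xi)$ and $(-\xi)^\alpha$, $|\alpha|\le2$, are then linearly independent. Choose points $\xi_i=y-x_i$ at which their evaluation matrix is invertible.

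By (7), for all small $\tau$ we can prescribe the values $\partial_y^\alpha g(y,\tau)$, $|\alpha|\le2$, and $(\partial_\tau-\frac12\Delta_y)g(y,\tau)$ arbitrarily. Prescribing zeros for the former and $1$ for the latter gives (6). $\square$

Now suppose (2) holds. Apply it to $\mu=\delta_x$ and use the continuity equation. Every $p(x,\cdot,\cdot)$ then solves
$$\partial_tp=\nabla\cdot(a\nabla p-bp),$$
and so does every linear combination. This is incompatible with (6), so $F$ is affine.

### A.4 Proof of Proposition 1

Fix $\tau=s^2$ with $\tau<\tau_0$ and $\tau L<\eta$. Take $y$ and $g$ from Lemma 2, and put $\sigma=\sum_ic_i\delta_{x_i}$ and $\kappa=\sum_ic_i$. Constants below may depend on these choices, but not on the large parameter $R$.

**The reference distribution.** For each of the $2d$ signed coordinate vectors $e$, let $z_e$ solve
$$w(z_e,y,\tau)=-Re.$$
By (4), this point exists and $|z_e|\le CR$. Let $\omega$ be the uniform distribution on these points, and let $m(\cdot,\tau')$ be the density of $\omega P_{\sqrt{\tau'}}$.

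**The earlier time.** For any $h\in\mathbb R^d$, some $e$ satisfies $e\cdot h\ge|h|/\sqrt d$. By (4), $w(z_e,y+h,\tau)=-Re+h+\zeta$ with $|\zeta|\le\eta|h|$. Therefore
$$|w(z_e,y+h,\tau)|^2\le R^2-\frac{R|h|}{\sqrt d}+1.2|h|^2,$$
and (5) gives
$$m(y+h,\tau)\ge c\exp\Big(-\frac{R^2}{2\tau}+\frac{R|h|}{2\sqrt d\,\tau}-\frac{0.6|h|^2}{\tau}\Big).$$
Also, $|w(x_i,y+h,\tau)|\ge0.95|h|-C$. Together with (6), this gives
$$|g(y+h,\tau)|\le C|h|^3e^{-0.4|h|^2/\tau}.$$
Combining the two bounds,
$$\int\frac{(g-\kappa m)^2}{m}(\cdot,\tau)\le 2\kappa^2+Ce^{R^2/2\tau}\int|h|^6e^{-cR|h|}\,dh\le Ce^{R^2/2\tau}R^{-d-6}.\tag{8}$$

**The later time.** Let $\tau'=\tau+R^{-2}$ and $|h|\le1/R$. By (4),
$$|w(z_e,y+h,\tau')+Re|\le C/R\qquad\text{for every }e.$$
Thus $|w(z_e,y+h,\tau')|^2/2\tau'\ge R^2/2\tau-C$, and $m(y+h,\tau')\le Ce^{-R^2/2\tau}$. On the other hand, (6) and Taylor's theorem give $g(y+h,\tau')=R^{-2}+O(R^{-3})$. Integrating over this ball yields
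$$\int\frac{(g-\kappa m)^2}{m}(\cdot,\tau')\ge c\,e^{R^2/2\tau}R^{-d-4}.\tag{9}$$

**Relative entropy.** Write $\sigma=\sigma_+-\sigma_-$ for the Jordan decomposition. For small $\varepsilon>0$, define the probability measures
$$\mu=(1-\varepsilon\|\sigma_+\|)\omega+\varepsilon\sigma_+,\qquad \nu=(1-\varepsilon\|\sigma_-\|)\omega+\varepsilon\sigma_-.$$
They are supported on a common set of at most $n+2d\le(d+2)^2$ points, and $\mu-\nu=\varepsilon(\sigma-\kappa\omega)$.

Since $\nu_s\ge m(\cdot,\tau)/2$ and $\mathrm{KL}\le\chi^2$, estimate (8) gives
$$\mathrm{KL}(\mu_s\|\nu_s)\le C\varepsilon^2e^{R^2/2\tau}R^{-d-6}.$$
Let $t=\sqrt{\tau'}$. The inequality $\mathrm{KL}(\mu_t\|\nu_t)\ge\int(\sqrt{\mu_t}-\sqrt{\nu_t})^2$, Fatou's lemma and (9) give
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\,\mathrm{KL}(\mu_t\|\nu_t)\ge\frac14\int\frac{(g-\kappa m)^2}{m}(\cdot,\tau')\ge c\,e^{R^2/2\tau}R^{-d-4}.$$
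For small $\varepsilon$, the ratio of the two relative entropies is therefore at least $cR^2$. As $R\to\infty$, this ratio diverges and $t\downarrow s$. $\square$

## B Proof of Theorem 2

### B.1 (1)⇒(2): Unfolding an alcove

Let $\mathcal W$ be the reflection group of the alcove. The billiard position is obtained by folding $x_0+tv_0$ into $\overline\Omega$. Hence $P_t(x,\cdot)$ has density
$$y\mapsto\sum_{\phi\in\mathcal W}k_{t^2}(\phi y-x).\tag{10}$$
This is the Neumann heat kernel of $\frac12\Delta$ at time $t^2$, which proves (2).

The trajectory indexed by $\phi$ arrives at $y$ with velocity $-t\nabla_y\log k_{t^2}(\phi y-x)$. Averaging over $\phi$ and $x$ gives $V^\mu=-t\nabla\log\mu_t$.

### B.2 (4)⇒(5): From relative entropy to total variation

The implications (2)⇒(3)⇒(4) were noted in Section 2.3. Assume (4), and put $\bar\mu=(\mu+\nu)/2$. Since $|\mu_s-\bar\mu_s|\le\bar\mu_s$,
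$$\mathrm{KL}(\mu_s\|\bar\mu_s)\le\chi^2(\mu_s\|\bar\mu_s)\le\|\mu_s-\bar\mu_s\|.$$
Pinsker's inequality and (1) now give $\|\mu_t-\nu_t\|^2\le4M\|\mu_s-\nu_s\|$, which is (2) with $\theta=1/2$.

### B.3 Hölder backflow forces a smooth kernel

**Lemma 3.** *Let $\Omega$ be a container, or the product of a convex planar wedge with $\mathbb R^{d-2}$. If inequality (2) holds, then for $0<t<T$ the measure $J=dx\,P_t(x,dy)$ has a smooth density on $\Omega\times\Omega$.*

*Proof.* Fix $N\ge1$, and let $x$ range over a compact subset of $\Omega$. For small $h\ne0$, consider
$$\sigma=\sum_{j=0}^N(-1)^j\binom Nj\delta_{x+jh}.$$
This is $2^{N-1}$ times a difference of probability measures. Take $s=|h|^{1/2}<t$. The probability of reaching a wall by time $s$ is at most $Ce^{-c/s^2}$. Hence
$$\|\sigma P_s\|\le\|\sigma*k_{s^2}\|+Ce^{-c/s^2}\le C(|h|/s)^N+Ce^{-c/s^2}\le C|h|^{N/2}.$$
By (2), $\|\sigma P_t\|\le C|h|^{N\theta/2}$.

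Thus $N$-th differences of $J$ in the first variable are locally $O(|h|^{N\theta/2})$ in total variation. Reversibility and preservation of $dx\otimes\mathcal N(0,I_d)$ make $J$ symmetric, so the same holds in the second variable. By the Leibniz rule for differences, these bounds hold globally for $\chi J$, for any $\chi\in C_c^\infty(\Omega\times\Omega)$.

Given a large frequency $\zeta\in\mathbb R^{2d}$, take the difference along a coordinate for which $|\zeta_l|$ is largest, with step $\pi/|\zeta_l|$. This gives
$$2^N|\widehat{\chi J}(\zeta)|\le C|\zeta|^{-N\theta/2}.$$
As $N$ is arbitrary, $\chi J$ is smooth. $\square$

### B.4 (5)⇒(1): Curved walls focus trajectories

Let $X(x,u)$ be the position reached from $x$ after travelling a distance $|u|$ with initial direction $u/|u|$. Thus $x_t=X(x_0,tv_0)$.

**Lemma 4.** *If a container is not a polytope, there is a point $(x,u)$ near which $X$ is smooth with values in $\Omega$, and at which $D_uX$ is singular.*

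*Proof.* Choose a smooth boundary point $z$ with a principal curvature $\kappa>0$. Let $e$ be the corresponding principal direction and $n$ the inward normal. For small $\varphi>0$, put $r=\sin\varphi/\kappa$ and
$$x=z-r(\cos\varphi\,e-\sin\varphi\,n),\qquad y=z+r(\cos\varphi\,e+\sin\varphi\,n).$$
Both points have height $(1+o(1))\varphi^2/\kappa$ above the tangent plane at $z$. The boundary below them has height $(1+o(1))\varphi^2/(2\kappa)$. So they lie in $\Omega$, and by convexity $x\to z\to y$ is a trajectory with a single transversal reflection. Near it, $X$ is smooth.

Turn the initial direction by $d\psi$ in the plane spanned by $e,n$. Since $e$ is principal, the first-order variation stays in this plane. The reflection point moves by $r\,d\psi/\sin\varphi=d\psi/\kappa$, so the tangent there turns by $d\psi$. The outgoing direction therefore turns by $2d\psi-d\psi=d\psi$.

The outgoing ray has transversal displacement $-r\,d\psi$ at $z$, and hence $-r\,d\psi+r\,d\psi=0$ at $y$. Both this angular derivative of $X$ and its radial derivative are thus parallel to the outgoing ray. So $D_uX$ is singular. $\square$

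Suppose (5) holds and $\Omega$ is not a polytope. The map $(x,u)\mapsto(x,X(x,u))$ has a critical point by Lemma 4. It sends the $\varepsilon$-ball around that point into a set of volume $O(\varepsilon^{2d+1})$, and this set has $J$-measure at least $c\varepsilon^{2d}$. Hence $J$ has no locally bounded density, contradicting Lemma 3.

### B.5 (5)⇒(1): Other corners split trajectories

It remains to exclude a polytope with a dihedral angle $\alpha$ such that $\pi/\alpha\notin\mathbb N$. Place the origin in the relative interior of the corresponding face. Near the origin, $\Omega$ agrees with $W\times\mathbb R^{d-2}$, where $W=\{0<\arg z<\alpha\}\subset\mathbb C$.

Rescale positions and times by a factor $\varepsilon\to0$. A trajectory started at $\varepsilon x$ stays within $\varepsilon(|x|+t|v_0|)$ of the origin until time $\varepsilon t$. The rescaled kernels therefore converge in total variation to those of $W\times\mathbb R^{d-2}$. So inequality (2) holds there for all $0<s<t$, and by Lemma 3 that kernel has a smooth density.

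The kernel is the product of a Gaussian and the kernel of $W$, which we can compute. Let $f:\mathbb R\to[0,\alpha]$ be the even, $2\alpha$-periodic function equal to the identity on $[0,\alpha]$. A straight ray from $x=|x|e^{i\beta}$ has a continuous polar angle $\psi\in(\beta-\pi,\beta+\pi)$, and reflection replaces $\psi$ by $f(\psi)$. Thus the density in $W$ is
$$\sum_{\substack{\psi:\ f(\psi)=\arg y\\ |\psi-\beta|<\pi}}k_{t^2}\big(|y|e^{i\psi}-x\big).\tag{11}$$

Set $\theta_\pm(\beta)=f(\beta\pm\pi)$. Equality of these two angles would require $2\pi\in2\alpha\mathbb Z$ or $2\beta\in2\alpha\mathbb Z$. Hence
$$\theta_+(\beta)\ne\theta_-(\beta)\qquad\text{for all }0<\beta<\alpha.\tag{12}$$
For all but finitely many such $\beta$, we also have $\theta_+(\beta)\in(0,\alpha)$. When $\arg y$ crosses $\theta_+(\beta)$, exactly one positive term enters or leaves (11), and the other terms vary continuously. The density therefore jumps across a hypersurface in $W\times W$, a contradiction. $\square$

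## C Proof of Theorem 3

### C.1 Alcoves and curved walls

Part 1 follows from (10) and the eigenfunction expansion of the Neumann heat kernel.

For part 2, fix $(x,u)$ from Lemma 4. The image of the ball $B(u,\varepsilon)$ under $X(x,\cdot)$ has volume at most $C\varepsilon^{d+1}$. For $t\ge1$, the vector $tv_0$ lies in this ball with probability at least $c\varepsilon^dt^{-d}$. Hence
$$\delta(t)\ge c\varepsilon^dt^{-d}-C\varepsilon^{d+1}.$$
Take $\varepsilon$ to be a small multiple of $t^{-d}$.

### C.2 Polygons

Let the origin be a vertex with angle $\alpha$, where $\pi/\alpha\notin\mathbb N$. Use $W$, $f$ and $\theta_\pm$ from B.5. Dilating $\Omega$ only rescales time, so we may assume that it agrees with $W$ in the unit disc. Fix a large $t$, and write $\delta=\delta(t)$. Constants below depend only on $\Omega$.

**Step 1: Starting at the vertex.** Let $Z(\ell,\theta)$ be the unit-speed trajectory leaving the origin in direction $\theta\in(0,\alpha)$. For all but countably many $\theta$, it never hits a vertex again and is defined for all $\ell>0$. The length $t|v_0|$ has density
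$$\rho(\ell)=\ell\,t^{-2}e^{-\ell^2/2t^2}.$$
For an interval $I\subset\mathbb R$, define the measure
$$\Lambda_I(A)=\frac1{2\pi}\int_I\int_0^\infty\mathbf 1_A\big(Z(\ell,f(\psi))\big)\rho(\ell)\,d\ell\,d\psi.$$

Consider the trajectory from $re^{i\beta}$ with initial direction $\psi\in(\beta-\pi,\beta+\pi)$. By unfolding $W$, and by continuity of the flow along trajectories that avoid vertices, it converges to $Z(\cdot,f(\psi))$ as $r\to0$, for almost every $\psi$. Hence $P_t(re^{i\beta},\cdot)$ converges weakly to $\Lambda_{[\beta-\pi,\beta+\pi]}$. Lower semicontinuity of total variation gives
$$\|\Lambda_{[\beta-\pi,\beta+\pi]}-\lambda\|\le\delta\qquad(0<\beta<\alpha).\tag{13}$$

**Step 2: One beam must cover another.** Choose a compact interval $B\subset(0,\alpha)$ on which both $\theta_\pm$ are affine, and let $B_0$ be its middle third. By (12), $|\theta_+-\theta_-|$ is bounded below on $B$. For small $\varepsilon>0$ and $\beta\in B_0$, define the sector
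$$S_\beta=\{re^{i\theta}:0<r<\tfrac12,\ \theta\in\theta_+([\beta,\beta+\varepsilon])\}.$$
Trajectories of length less than $1/2$ show that
$$\Lambda_{[\beta+\pi,\beta+\pi+\varepsilon]}(S_\beta)\ge c\varepsilon t^{-2}.$$
Subtracting (13) at $\beta$ and at $\beta+\varepsilon$ therefore gives
$$\Lambda_{[\beta-\pi,\beta-\pi+\varepsilon]}(S_\beta)\ge c\varepsilon t^{-2}-2\delta.$$
Integrating over $\beta\in B_0$ and applying Fubini's theorem, we obtain
$$Q\ge ct^{-2}-C\delta/\varepsilon,\tag{14}$$
where, with $Z=Z(\ell,\theta_-(\beta))$,
$$Q=\int_B\int_0^\infty\mathbf 1\big\{|Z|<\tfrac12,\ |\arg Z-\theta_+(\beta)|\le\varepsilon\big\}\rho(\ell)\,d\ell\,d\beta.$$

**Step 3: Close returns are rare.** The initial segment $\ell<1$ does not contribute to $Q$ for small $\varepsilon$, because there $\arg Z=\theta_-(\beta)$. Lengths $\ell>t^2$ contribute at most $Ce^{-t^2/2}$.

Every other contribution occurs during a later visit to the unit disc. Such a visit unfolds to a straight chord. Let $h>0$ be the distance of this chord from the origin, attained at length $\ell_*$. Only visits with $h<1/2$ and $\ell_*\le t^2+1$ matter. During these visits $1\le\ell\le t^2+2$, so $|(\log\rho)'|\le4$, and $\rho(\ell)$ is comparable to $\rho(\ell_*)$.

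For $0<u\le1/2$, define the weighted number of such visits
$$N(u)=\int_B\ \sum_{\text{visits with }h\le u}\rho(\ell_*)\,d\beta.$$
Each visit counted here spends length at least $2u$ in the disc $D_{2u}$ of radius $2u$ about the origin. The interval $B-\pi$ is contained in $[\beta-\pi,\beta+\pi]$ for $\beta=\min B$. Hence (13) gives
$$uN(u)\le C\Lambda_{B-\pi}(D_{2u})\le C(u^2+\delta).\tag{15}$$

**Step 4: Other returns cross the sector quickly.** Along a chord at distance $h$, the unfolded polar angle increases or decreases at rate $h/|Z|^2\ge h$, and changes by less than $\pi$ in total. Within such a range, the preimage under $f$ of an interval of length $2\varepsilon$ has measure at most $C\varepsilon$. The visit therefore spends length at most $C\min(1,\varepsilon/h)$ in the set defining $Q$.

Group the visits dyadically according to $h$, and apply (15):
$$Q\le Ce^{-t^2/2}+CN(\varepsilon)+C\sum_{j:\ \varepsilon<2^{-j}\le1/2}\varepsilon2^jN(2^{-j})\le C\Big(e^{-t^2/2}+\varepsilon\log\frac1\varepsilon+\frac\delta\varepsilon\Big).$$
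Together with (14), this yields
$$t^{-2}\le C\Big(e^{-t^2/2}+\varepsilon\log\frac1\varepsilon+\frac\delta\varepsilon\Big).$$
Choose $\varepsilon=c_0/(t^2\log t)$ with a sufficiently small constant $c_0$. For large $t$, the first two terms on the right contribute at most $t^{-2}/2$. Hence $\delta\ge c\varepsilon t^{-2}$, which proves part 3. $\square$
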